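# Robust Pooling with Optimal Average Distortion under Frobenius Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pooling operation for graph classification should move little when the node embeddings are attacked, and it should keep different graphs apart. Existing robustness bounds for Sum, Average, Max and singular pooling address only the first requirement. We determine how well both can be met when the pooling may be fitted to the data distribution. For every distribution of $n\times d$ embedding matrices with finite second moment, there is a permutation-invariant pooling that is 1-Lipschitz in Frobenius norm on all inputs and preserves the optimal-matching distance of 99% of independent pairs within a factor $O(\sqrt{\log n})$. This factor depends neither on $d$ nor on the number of graphs, and its order is optimal for every $d\ge3$. For per-node attack budgets we obtain $O(\log^{3/2}n)$, although preserving all pairs then costs at least $\sqrt n$. The main step is a sharp nonlinear spectral gap inequality for the quadratic Wasserstein distance on $n$-point multisets. For Frobenius attacks and a finite dataset, a pooling of minimum average distortion can be trained and evaluated by convex programs of polynomial size.

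## 1 Introduction

A Graph Neural Network (GNN) classifies a graph by computing one embedding per node and pooling these embeddings into a single vector. Ennadir, Smirnov, Abbahaddou, Cao and Lutzeyer [1] studied how this last step affects adversarial robustness. They bound the expected displacement of the pooled vector under attack for Sum, Average and Max pooling. They also propose RS-Pool, which returns $\tau$ times the dominant right singular vector of the embedding matrix.

Their comparison raises the question of how robust a pooling can be. Displacement alone cannot answer it, since it shrinks with $\tau$ and vanishes for a constant map. It must be compared with the separation that the pooling leaves between different graphs. The framework of [1] averages over a data distribution, so it is natural to measure separation over the same distribution.

The benchmark is the cost of the best matching between the rows of two embedding matrices. If this cost is at most $2\epsilon$, two attacks of size $\epsilon$ make the matrices equal up to row order, and no pooling can tell them apart. We ask how much of this distance a pooling can keep without amplifying any attack.

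We make three contributions. First, for Frobenius attacks, we show that a loss of $O(\sqrt{\log n})$ always suffices, on average and for 99% of pairs. Second, we show that this order is necessary when $d\ge3$, and we identify the row-wise $\ell_p$ budgets that allow a polylogarithmic average loss: they are exactly those with $p\ge2$. Third, for Frobenius attacks and finite datasets, we give an explicit optimal pooling, whose certificate needs no singular value gap.

## 2 Related Work

Most work on distance-preserving pooling asks for a guarantee on all pairs. Injective sums of smooth features are not bi-Lipschitz [2]. Sorting linear projections achieves distortion $O(n^2)$ and cannot do better than order $\sqrt n$ [3]. Recent work compares distortions across embedding dimensions [4]. The all-pairs upper bounds in these works grow at least polynomially in $n$, or are relative bounds. Andoni, Naor and Neiman [5] embedded the square root of every finite metric almost isometrically into the quadratic Wasserstein space over $\mathbb R^3$. Our $\sqrt{\log n}$ lower bound is their construction applied to an expander. The matching upper bound is the new result.

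Average distortion was introduced by Rabinovich [6], and Naor [7] proved its duality with nonlinear spectral gaps. Markov type [8, 5] gives the bound $O(\sqrt{\log N})$ for the uniform distribution on $N$ multisets. This is polynomial in $n$ when $N$ is exponential. For the different, linear transport cost, Jayaram, Waingarten and Zhang [9] obtained data-dependent hashing with approximation $\tilde O(\log n)$.

The closest argument to ours is Naor's average John theorem for normed spaces [10], in which the exponential contraction of a random walk absorbs a polynomial distortion. It does not apply directly here, because an average of $n$-point multisets is no longer an $n$-point multiset. Lemma A.1 overcomes this by combining transport duality with short near-neighbor sketches in the style of [11, 12]. The passage from average distortion to most pairs uses Bourgain's random subsets [13] and gluing of scales as in [14].

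## 3 Preliminaries

**Notation and Setup.** Message passing on a graph with $n\ge4$ nodes produces $H\in\mathbb R^{n\times d}$, with rows $h_1,\dots,h_n$. Smaller graphs may be padded with zero rows. We write $|\cdot|$ for the Euclidean norm and $\log$ for the base-two logarithm. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Attack Distance.** For $1\le p\le\infty$, let
$$\rho_p(H,H')=\min_{\pi\in S_n}\big\|\,(|h_i-h'_{\pi(i)}|)_{i\le n}\big\|_p .$$
This is a metric on matrices modulo row order, and equals $n^{1/p}$ times the $p$-Wasserstein distance between the empirical measures of the rows. The case $p=2$ is a Frobenius budget, and $p=\infty$ is a per-node budget. The proofs in [1] bound the perturbation reaching the pooling layer row by row and in Frobenius norm.

**Pooling Operation.** A pooling of width $m$ is a map $f:\mathbb R^{n\times d}\to\mathbb R^m$ that is invariant under row permutations. It is *nonexpansive* if $|f(H)-f(H')|\le\rho_p(H,H')$ for all $H,H'$. Every attack of size $\epsilon$ then moves its output by at most $\epsilon$, even if the attacker knows $f$.

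## 4 On the Optimal Robustness of Pooling Operations

### 4.1 Robustness Relative to Separation

**Definition 4.1 (Average Distortion).** Let $H,H'$ be independent samples from a distribution $\mathcal D$. The average distortion of a nonexpansive pooling $f$ is the least $D$ such that
$$\mathbb E\,\rho_p(H,H')^2\le D^2\,\mathbb E\,|f(H)-f(H')|^2 .$$

The usual poolings can perform badly by this measure. The columns $(0,3,3,4)^\top$ and $(1,1,4,4)^\top$ have the same sum, maximum and Gram matrix, so all four poolings analyzed in [1] identify them.

Fitting a node encoder $\phi$ still leaves Sum pooling with a polynomial loss. If $\sum_i\phi(h_i)$ is nonexpansive for $\rho_2$, then moving $n$ equal rows together shows that $\phi$ is $n^{-1/2}$-Lipschitz. On a dataset consisting of the zero matrix and a matrix with one nonzero row, the average distortion is therefore at least $\sqrt n$.

### 4.2 On the Best Achievable Distortion

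Set
$$\Gamma_2=\sqrt{\log n},\qquad \Gamma_p=\sqrt{\min\{p,\log n\}}\,\log n\quad(2<p\le\infty).$$
The analysis rests on the following inequality.

**Theorem 4.2.** *Let $2\le p\le\infty$. Let $\Omega$ be a finite set of $n$-point multisets in $\mathbb R^d$, and let $\mu$ be a probability measure with support $\Omega$. Suppose that weights $a_{xy}\ge0$ on unordered pairs satisfy*
$$\operatorname{Var}_\mu(g)\le\sum_{\{x,y\}}a_{xy}\,(g(x)-g(y))^2\quad\text{for all }g:\Omega\to\mathbb R.\tag{1}$$
*Then, for independent $X,Y\sim\mu$,*
$$\mathbb E\,\rho_p(X,Y)^2\le C\,\Gamma_p^2\sum_{\{x,y\}}a_{xy}\,\rho_p(x,y)^2 .$$

The weights describe a random attack. Condition (1) says that this attack disturbs every pooled feature in proportion to the feature's variance. The theorem says that such an attack must be large compared with the spread of the data. By duality, it yields our main result.

**Theorem 4.3.** *Let $2\le p\le\infty$ and $0<\delta\le1/2$. Let $\mathcal D$ be any distribution on $\mathbb R^{n\times d}$ with finite second moment. There is a nonexpansive pooling $f$, depending on $\mathcal D$ and $\delta$, such that:*

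- *its average distortion is at most $C\Gamma_p$;*
- *with probability at least $1-\delta$ over independent $H,H'\sim\mathcal D$,*
$$|f(H)-f(H')|\ge\frac{\rho_p(H,H')}{C\,\Gamma_p\log(1/\delta)} .$$

*If $p=2$ and $\mathcal D$ is supported on $N\ge2$ matrices, the width can be taken to be $O(\log N)$.*

Only the separation guarantee is probabilistic. The robustness guarantee holds for every input, including those outside the support of $\mathcal D$. The next result shows which features of Theorem 4.3 are unavoidable.

**Theorem 4.4.**

- *Let $p=2$, $d\ge3$, and let $n$ be sufficiently large. There is a distribution on which every nonexpansive pooling has average distortion at least $c\sqrt{\log n}$. Moreover, for every such pooling, with probability at least $0.9$ we have $\rho_2(H,H')>0$ and $|f(H)-f(H')|\le C\rho_2(H,H')/\sqrt{\log n}$.*
- *Let $2<p\le\infty$. If a nonexpansive pooling satisfies $|f(H)-f(H')|\ge\rho_p(H,H')/D$ for all pairs, then $D\ge n^{1/2-1/p}$.*
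- *Let $1\le p<2$. There is a distribution on which every nonexpansive pooling has average distortion at least $(n/2)^{1/p-1/2}$.*

Thus, for Frobenius attacks and $d\ge3$, the best average distortion achievable on the hardest distribution is $\Theta(\sqrt{\log n})$. For per-node budgets, giving up 1% of the pairs lowers the loss from at least $\sqrt n$ to $O(\log^{3/2}n)$. Budgets with $p<2$ favor attacks concentrated on few nodes, and they can force a polynomial loss even on average.

**Remark.** Theorem 4.2 also limits the size of the embeddings in [5]. Suppose that the square root of the metric of a bounded-degree expander on $N$ vertices embeds into $n$-point multisets, under $\rho_2$, with distortion $K$. Then $\log N=O(K^2\log n)$. Constant distortion therefore requires polynomially many points in every dimension.

## 5 Robust Pooling Through Variance Maximization

Take $p=2$ and a dataset $H_1,\dots,H_N$ with probabilities $\mu_1,\dots,\mu_N$. RS-Pool keeps the dominant direction within each graph. The following pooling, *MV-Pool*, keeps as much variation between graphs as robustness permits. Its training step is a form of maximum variance unfolding [15]. Its forward pass adapts an explicit Kirszbraun extension [16] to permutation orbits.

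> **Algorithm 1: MV-Pool**
>
> **Training.** Find $y_1,\dots,y_N\in\mathbb R^N$ maximizing $\sum_{k,l}\mu_k\mu_l|y_k-y_l|^2$ subject to $|y_k-y_l|\le\rho_2(H_k,H_l)$ for all $k,l$.
>
> **Forward pass on $H$.** The variables are a probability vector $\lambda$ and nonnegative $n\times n$ matrices $Q_k$ whose row and column sums all equal $\lambda_k$. With $\bar H=\sum_kQ_kH_k$ and $\bar y=\sum_k\lambda_ky_k$, minimize
> $$J_H=\sum_k\lambda_k\big(\|H_k\|_F^2-|y_k|^2\big)+\|\bar H-2H\|_F^2+|\bar y|^2 .$$
> Return $\bar y$.

**Theorem 5.1.** *For any vectors $y_k$ satisfying the training constraints, the forward pass defines a nonexpansive pooling $f$ with $f(H_k)=y_k$. With optimal $y_k$, it has the least average distortion on the dataset among all nonexpansive poolings. This distortion is at most $C\sqrt{\log n}$.*

**Corollary 5.2.** *Let $F$ consist of $L$ GCN layers $H\mapsto\mathrm{ReLU}(\hat AHW^{(\ell)})$ followed by MV-Pool, where $\hat A$ is the symmetrically normalized adjacency matrix. Writing $\|\cdot\|$ for the operator norm, any two $n$-node inputs satisfy*
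$$|F(A,X)-F(A',X')|\le\Big(\prod_{\ell=1}^L\|W^{(\ell)}\|\Big)\Big(\|X-X'\|_F+L\,\|\hat A-\hat A'\|\,\|X\|_F\Big).$$

This certificate covers both feature and structural attacks. It involves neither walk counts nor the gap $\sigma_1-\sigma_2$. Theorem 5.1 guarantees that it is not obtained by collapsing the embeddings.

**Computational Complexity.** Training solves $O(N^2)$ assignment problems and one semidefinite program in an $N\times N$ Gram matrix. The forward pass is a convex quadratic program with $O(Nn^2)$ variables. Both can be solved to a prescribed accuracy in polynomial time.

## 6 Conclusion

For Frobenius attacks, a pooling fitted to the data distribution can be nonexpansive everywhere while losing only a factor $O(\sqrt{\log n})$ on typical distances. This order is optimal from dimension three onward.

**Limitations.** We do not determine the all-pairs distortion for $p=2$, or the sharp logarithmic factor for $p>2$. Operator-norm budgets, in which [1] states its input distance, are covered only through comparison with the Frobenius norm. Separation is measured after message passing, so information lost earlier is not recovered. MV-Pool stores its dataset, and we have not evaluated it experimentally.

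# Supplementary Material

## A Proof of Theorem 4.2

We first construct a random Sum pooling of polynomial width. It distinguishes two distant multisets even after each has been randomly perturbed and the pooled vectors have been averaged over the perturbation.

**Lemma A.1.** *Let $R>0$ and $1\le p<\infty$. There is a random pooling $\Psi:\mathbb R^{n\times d}\to[0,n]^M$, with $M\le n^C$, having the following property. If $\rho_p(A,B)\ge R$, and $\tilde A,\tilde B$ are finitely valued random matrices independent of $\Psi$, then*
$$\frac34\le\Big(\frac{202}{R}\Big)^p\Big(\mathbb E\rho_p(A,\tilde A)^p+\mathbb E\rho_p(B,\tilde B)^p\Big)+\mathbb E_\Psi\big\|\mathbb E_{\tilde A}\Psi(\tilde A)-\mathbb E_{\tilde B}\Psi(\tilde B)\big\|_1 .$$

*Proof.* Rescale so that $R=1$.

**The pooling.** Let $r_k=10^{-k}$, and let $K$ be the least integer with $22r_K\le1/(16n)$. At level $k$, consider the random bit
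$$z\mapsto\big\lfloor\langle g,z\rangle/(10r_k)+U\big\rfloor \bmod 2,$$
where $g$ is a standard Gaussian vector and $U$ is uniform on $[0,1]$. Two points $z,w$ receive different bits with probability $\mathbb E\operatorname{dist}(\xi,2\mathbb Z)$, where $\xi$ is a centered Gaussian with standard deviation $|z-w|/(10r_k)$.

If $|z-w|\le r_k$, this probability is at most $0.1$. If $|z-w|\ge10r_k$, it is at least $\frac12(1-e^{-\pi^2/2})>0.4$, because
$$\operatorname{dist}(\xi,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi j\xi)}{j^2}.$$

Let $\kappa_k(z)$ consist of $q$ independent bits of level $k$, where $q=O(\log n)$ is chosen so that
$$2n(K+1)^2e^{-q/25}\le\frac1{16n}.\tag{2}$$
For each $0\le k\le K$, the vector $\Psi(H)$ records the histogram of the pairs $(\kappa_k(h_i),\kappa_{k+1}(h_i))$ over the rows. Thus $M=(K+1)4^q\le n^C$. The law of $\Psi$ does not depend on $A$ or $B$.

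**A dual potential.** Let $a_i$ and $b_j$ be the rows of $A$ and $B$. Every perfect matching has cost at least $1$ for the costs $c_{ij}=\min\{1,|a_i-b_j|^p\}$. Assignment duality gives numbers $u_i,v_j$ with
$$u_i-v_j\le c_{ij},\qquad\sum_iu_i-\sum_jv_j\ge1 .$$
Shift them so that $\min_jv_j=0$. Then $u_i\le1$. The function $\phi(w)=\max_i(u_i-2^p|w-a_i|^p)_+$ takes values in $[0,1]$. Since $|a_i-b_j|^p\le2^p(|w-a_i|^p+|w-b_j|^p)$, it satisfies
$$u_i-2^p|w-a_i|^p\le\phi(w)\le v_j+2^p|w-b_j|^p\quad\text{for all }i,j,w.\tag{3}$$

**Evaluating the potential from the sketches.** Order the at most $2n$ rows of $A$ and $B$. Given $z\in\mathbb R^d$, say that level $k$ *accepts* a row $w$ if $\kappa_k(z)$ and $\kappa_k(w)$ differ in at most $q/4$ positions.

If level $k$ accepts a row, and either $k=K$ or level $k+1$ accepts none, set $\phi_k(z)=\phi(w)$ for the first row $w$ accepted at level $k$. Otherwise set $\phi_k(z)=0$. Let $\Phi=\sum_{k=0}^K\phi_k$. Each $\phi_k(z)$ is a function of $(\kappa_k(z),\kappa_{k+1}(z))$. Hence there is a vector $\theta\in[0,1]^M$, depending on $A$, $B$ and the sketches, such that
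$$\sum_i\Phi(h_i)=\langle\theta,\Psi(H)\rangle\quad\text{for every }H.\tag{4}$$

Fix $z$. Call the sketches *correct* if each level $k\le K$ accepts every row within distance $r_k$ of $z$ and no row at distance at least $10r_k$. By Hoeffding's inequality, they are incorrect with probability at most $2n(K+1)e^{-q/25}$. We claim that correct sketches give, for all $i,j$,
$$u_i-202^p|z-a_i|^p-\frac1{16n}\le\Phi(z)\le v_j+202^p|z-b_j|^p+\frac1{16n}.\tag{5}$$

A row accepted at level $k\ge1$ is also accepted at level $k-1$, so the accepting levels form an initial segment. If this segment is empty, then $\Phi(z)=0$ and every row is at distance more than $1$ from $z$. This gives (5).

Otherwise, let $k$ be the last accepting level. Then $\Phi(z)=\phi(w)$ for a row $w$ with $|z-w|<10r_k$. If $k<K$, every row is at distance more than $r_k/10$ from $z$. Whether or not $k=K$, every row $w'$ therefore satisfies
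$$|w-w'|\le\max\{101|z-w'|,\,11r_K\}.$$
Substituting this into (3) proves (5).

We always have $0\le\Phi\le K+1$. By (2), the average $\bar\Phi=\mathbb E_\Psi\Phi$ consequently satisfies (5) at every $z$, with $1/(8n)$ in place of $1/(16n)$. Sum the lower bound along an optimal matching of $A$ with $\tilde A$, and the upper bound along an optimal matching of $B$ with $\tilde B$. This gives
$$\sum_i\bar\Phi(\tilde a_i)-\sum_j\bar\Phi(\tilde b_j)\ge\frac34-202^p\big(\rho_p(A,\tilde A)^p+\rho_p(B,\tilde B)^p\big).$$
Take expectations, and use (4) with $\|\theta\|_\infty\le1$. ∎

*Proof of Theorem 4.2.* Write $\rho=\rho_p$ and $s^2=\sum a_{xy}\rho(x,y)^2$. We may assume $|\Omega|\ge2$, so that $s>0$.

**Reduction to one ball.** It suffices to find a point $x_0$ and a radius $R\le C\Gamma_ps$ such that $\mu\{x:\rho(x,x_0)<R\}\ge1/2$. Indeed, $g=\rho(\cdot,x_0)$ has variance at most $s^2$ by (1). Thus $\mathbb Eg\le R+\sqrt2s$, and
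$$\mathbb E\rho(X,Y)^2\le4\,\mathbb Eg^2\le C\Gamma_p^2s^2 .$$

**The random walk.** Let $X_t$ be the stationary continuous-time chain that jumps from $x$ to $y$ at rate $a_{xy}/\mu(x)$. It is reversible with respect to $\mu$. By (1), its semigroup satisfies $\operatorname{Var}(P_tg)\le e^{-2t}\operatorname{Var}(g)$.

We lift the chain to ordered matrices, as in [18]. Fix a matrix $H_x$ for each $x$. Choose permutation matrices $\Pi_{xy}=\Pi_{yx}^{-1}$ such that $H_x$ and $\Pi_{xy}H_y$ are optimally matched row by row. Let $(x,\Pi)$ jump to $(y,\Pi\Pi_{xy})$ at rate $a_{xy}/\mu(x)$. This chain is reversible for the product of $\mu$ and the uniform measure on $S_n$. Each jump moves the matrix $Z_t=\Pi_tH_{X_t}$ by exactly $\rho(x,y)$.

**The case $p=2$.** A stationary reversible chain with generator $-\mathcal L$ changes a function $g$ over time $t$ by a mean square of
$$2\langle g,(I-e^{-t\mathcal L})g\rangle\le2t\langle g,\mathcal Lg\rangle .$$
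Applying this to every entry of $Z_t$ gives
$$\mathbb E\rho(X_0,X_t)^2\le2ts^2.\tag{6}$$

Choose $t=O(\log n)$ with $Mne^{-t}\le1/8$, and set $R^2=16\cdot202^2\,ts^2$. For each pair with $\rho(x,y)\ge R$, apply Lemma A.1, taking as perturbed matrices the time-$t$ states of the chain started at $x$ and at $y$. Averaging over independent $X,Y\sim\mu$ and using (6) gives
$$\frac34\,\mathbb P[\rho(X,Y)\ge R]\le\frac14+\mathbb E\,\|P_t\Psi(X)-P_t\Psi(Y)\|_1 .$$
Each coordinate of $\Psi$ has variance at most $n^2/4$ under $\mu$, so the last term is at most $Mne^{-t}\le1/8$. Hence $\mathbb P[\rho(X,Y)\ge R]\le1/2$, and a suitable $x_0$ exists.

**The case $p>2$.** If $p>\log n$, then $\rho_p\le\rho_{\log n}\le2\rho_p$. We may therefore assume $2\le p\le\log n$.

By [17], the image in $L_p$ of a stationary reversible finite Markov chain has mean squared displacement after $k$ steps at most $16(p-1)k$ times that after one step. The space $\ell_p^n(\ell_2^d)$ embeds isometrically in $L_p$. Apply this result to $k$ steps of the lifted transition matrix $I-\mathcal L/k$, and let $k\to\infty$. We obtain
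$$\mathbb E\rho(X_0,X_1)^2\le32ps^2 .$$

We next remove long steps by a standard expander pruning argument. Let $Q$ be the joint law of $(X_0,X_1)$. If $\mu(S)\le2/3$, then
$$Q(S\times S^c)\ge(1-e^{-1})\mu(S)\mu(S^c)\ge\mu(S)/5 .$$
Let $Q'$ be the restriction of $Q$ to pairs at distance at most $\Delta=\sqrt{3200p}\,s$. The removed mass is at most $1/100$.

Take a maximal set $Z$ with $\mu(Z)\le2/3$ and $Q'(Z\times Z^c)\le\mu(Z)/10$. The preceding bounds force $\mu(Z)\le1/10$. Put $V=Z^c$. By maximality, every $S\subseteq V$ with $\mu(S)\le\mu(V)/2$ satisfies
$$Q'(S\times(V\setminus S))\ge\mu(S)/10 .$$

Consider the lazy chain on $V$ with off-diagonal transition probabilities $Q'(x,y)/(2\mu(x))$. By Cheeger's inequality, its spectral gap is at least $1/800$. Choose an integer $t=O(\log n)$ with $Mne^{-t/800}\le1/16$. In $t$ steps, this chain moves by at most $t\Delta$.

Apply Lemma A.1 with $R=404\,t\Delta$. Its first term is at most $2^{1-p}\le1/2$. Its second term has mean at most $1/16$ over independent starting points from $\mu(\cdot\mid V)$. Such points are therefore at distance at least $R$ with probability at most $1/4$. Some ball of radius $R=O(\sqrt p\,s\log n)$ thus has $\mu$-mass at least $\frac34\cdot\frac9{10}>\frac12$. ∎

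## B Proof of Theorem 4.3

We first work on a finite set $\Omega$ of multisets, with $\rho=\rho_p$. Balls are closed, and all maps take values in Euclidean spaces.

**Average distortion.** Suppose that $\nu$ has support $\Omega$. Maximizing $\operatorname{Var}_\nu F$ over 1-Lipschitz maps $F$ is a semidefinite program in the Gram matrix. It is strictly feasible, as a small multiple of the identity shows. Its dual minimizes $\sum a_{xy}\rho(x,y)^2$ over weights satisfying (1) for $\nu$. Strong duality and Theorem 4.2 give a 1-Lipschitz map $F$ on $\Omega$ with
$$\mathbb E_{\nu\otimes\nu}\,\rho(X,Y)^2\le D^2\,\mathbb E_{\nu\otimes\nu}|F(X)-F(Y)|^2,\qquad D=C\Gamma_p\ge1.\tag{7}$$
By approximation and compactness, (7) also holds when some points of $\Omega$ have mass zero.

We now pass from (7) to a constant fraction of pairs, then to most pairs at one scale, and finally to all scales. For $R>0$, write $r=R/(14D)$.

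**Lemma B.1.** *Let $\nu$ be a probability measure for which every ball of radius $R/4$ has mass less than $1/2$. Then some 1-Lipschitz map $g$ satisfies $\mathbb P_{\nu\otimes\nu}[|g(X)-g(Y)|\ge r]\ge1/24$.*

*Proof.* Choose a set $S$ of least mass subject to
$$\nu(S)\ge\frac23,\qquad\nu\{x:\rho(x,S)\ge r\}\ge\frac18\,\nu(S^c).\tag{8}$$
The set $\Omega$ is admissible, so such an $S$ exists. If $\nu(S)\le3/4$, take $g=\rho(\cdot,S)$.

Otherwise, let $\nu_S=\nu(\cdot\mid S)$. Under this measure, $\mathbb E\rho(X,Y)^2\ge R^2/48$. By (7), there is a 1-Lipschitz $F$ with $\mathbb E|F(X)-F(Y)|^2>4r^2$. If $F$ separates at least a tenth of the $\nu_S$-pairs by more than $r$, take $g=F$.

In the remaining case, there is a point $z$ for which the numbers
$$b_j=\nu_S\{x:|F(x)-F(z)|>2^jr\}$$
satisfy $b_0\le1/10$. If $b_{j+1}\le b_j/8$ for all $j\ge0$, then
$$\mathbb E|F(X)-F(Y)|^2\le2r^2\Big(1+\sum_{j\ge0}4^{j+1}b_j\Big)\le3.6\,r^2,$$
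which is impossible. So $b_{j+1}>b_j/8$ for some $j$.

Remove from $S$ the points counted by $b_j$. The remaining set $S'$ has smaller mass, but still more than $0.9\cdot0.75>2/3$. The points counted by $b_{j+1}$ are at distance at least $r$ from $S'$. Hence $S'$ satisfies (8), contradicting the choice of $S$. ∎

**Lemma B.2.** *For every probability measure $\nu$ and every $0<\eta\le1/2$, there is a map $F$ into a unit sphere, with Lipschitz constant at most $CD\sqrt{\log(1/\eta)}/R$, such that*
$$\mathbb P_{\nu\otimes\nu}\big[\rho(X,Y)\ge R\ \text{ and }\ \langle F(X),F(Y)\rangle>1/2\big]\le\eta .$$

*Proof.* First we find a set $B$ and a $(1/r)$-Lipschitz map $g$ whose kernel $k(x,y)=e^{-|g(x)-g(y)|^2}$ has two properties:

1. If $x\in B$ and $\rho(x,y)\ge R$, then $k(x,y)\le1/4$.
2. We have $\sum_{x,y\notin B}\nu(x)\nu(y)k(x,y)\le39/40$.

If a ball of radius $R/4$ about some $z$ has mass at least $1/2$, let $B$ be that ball and let $g=4\rho(\cdot,z)/R$. Otherwise, let $B$ be empty and divide the map of Lemma B.1 by $r$.

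Up to a constant factor, $k(x,y)$ equals $\int e^{-2|\xi-g(x)|^2}e^{-2|\xi-g(y)|^2}d\xi$. Since $\Omega$ is finite, Carathéodory's theorem gives a finite decomposition
$$k(x,y)=\sum_\alpha w_\alpha(x)w_\alpha(y),\qquad w_\alpha\ge0 .$$

We claim that for every $j\ge0$ and every finite measure $\nu$, there is a positive semidefinite kernel $K$, with entries in $[0,1]$ and unit diagonal, such that
$$1-K(x,y)\le j\,\frac{\rho(x,y)^2}{r^2},\qquad\sum_{\rho(x,y)\ge R}\nu(x)\nu(y)\Big(K(x,y)-\frac14\Big)_+\le\Big(\frac{39}{40}\Big)^j\nu(\Omega)^2.\tag{9}$$
For $j=0$ or $\nu=0$, take $K\equiv1$. Otherwise, construct $B$ and $w_\alpha$ for the normalization of $\nu$. Let $K_\alpha$ satisfy the claim for $j-1$ and the measure $\nu_\alpha=1_{B^c}w_\alpha\nu$. Set
$$K(x,y)=\sum_\alpha w_\alpha(x)w_\alpha(y)K_\alpha(x,y).$$

This kernel is positive semidefinite, has unit diagonal, and satisfies $0\le K\le k$. The first bound in (9) follows from
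$$1-K(x,y)=1-k(x,y)+\sum_\alpha w_\alpha(x)w_\alpha(y)(1-K_\alpha(x,y)).$$
Pairs meeting $B$ contribute nothing to the second bound, by property 1. For the other pairs, $k\le1$ gives
$$\Big(K(x,y)-\frac14\Big)_+\le\sum_\alpha w_\alpha(x)w_\alpha(y)\Big(K_\alpha(x,y)-\frac14\Big)_+ .$$
Property 2 says that $\sum_\alpha\nu_\alpha(\Omega)^2\le\frac{39}{40}\nu(\Omega)^2$, which completes the induction.

Choose $j=O(\log(1/\eta))$ with $4(39/40)^j\le\eta$, and let $F$ have Gram matrix $K$. The lemma follows from (9). ∎

**Combining the scales.** Let $\mu$ be a probability measure on $\Omega$, and let $T=\lceil\log(2/\delta)\rceil$. For $1\le t\le T$, let $\ell_t(x)$ be the least radius of a ball about $x$ with mass at least $2^{-t}$. Each $\ell_t$ is 1-Lipschitz. For $j\in\mathbb Z$, define
$$\chi_j(x)=\max_{t\le T}\operatorname{dist}\big(\ell_t(x),\,\mathbb R\setminus(2^{j-5},2^{j+5})\big),\qquad U_j=\{\chi_j>0\}.$$
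The function $\chi_j$ is 1-Lipschitz and at most $2^{j+5}$. Each point lies in at most $10T$ of the sets $U_j$.

Let $F_j$ be the map of Lemma B.2 for $\mu(\cdot\mid U_j)$, with $R=2^j$ and $\eta=\delta/(20T)$. If $\mu(U_j)=0$, let $F_j$ be a constant unit vector. Let $S_t$ consist of $2^t$ independent samples from $\mu$, and regard $\rho(x,S_t)$ as a vector in $L^2$ of this finite probability space. Define
$$G(x)=\Big(\bigoplus_j\chi_j(x)F_j(x)\Big)\oplus\Big(\bigoplus_{t\le T}\rho(x,S_t)\Big).$$
Each block is $O(D\sqrt T)$-Lipschitz, and at most $21T$ blocks contribute to any pair. Hence $G$ is $O(DT)$-Lipschitz.

Discard the pairs with $\rho(x,y)<\ell_T(x)$, whose mass is at most $\delta/2$. Also discard, for each $j$, the exceptional pairs of Lemma B.2 inside $U_j\times U_j$. Their total mass is at most $\eta\sum_j\mu(U_j)^2\le\delta/2$. Consider a remaining pair at distance $\Delta\in[2^j,2^{j+1})$.

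Suppose first that some $\ell_t(x)$ lies in $[\Delta/8,2\Delta]$. Then $\chi_j(x)\ge2^{j-4}$. Either $\chi_j(y)=0$ or $\langle F_j(x),F_j(y)\rangle\le1/2$. In both cases, block $j$ separates the pair by at least $\chi_j(x)/2\ge\Delta/64$.

Otherwise $\ell_T(x)<\Delta/8$, and we take the least $t$ with $\ell_t(x)<\Delta/8$. The ball $B(x,\Delta/8)$ has mass at least $2^{-t}$, and $B(x,2\Delta)$ has mass at most $2^{1-t}$. Thus $B(y,\Delta/2)$ has mass at most $2^{-t}$. With probability at least $(1-e^{-1})/4$, the set $S_t$ misses $B(y,\Delta/2)$ and meets $B(x,\Delta/8)$. On this event, $\rho(y,S_t)-\rho(x,S_t)\ge3\Delta/8$.

In both cases $|G(x)-G(y)|\ge c\Delta$. Normalize $G$ to be 1-Lipschitz, concatenate it with the map from (7), and divide by $\sqrt2$. This proves both assertions of the theorem on $\Omega$.

**Extension to all inputs.** Let $\mathcal D$ have finite support $\Omega_0$. The construction applies to every finite $\Omega\supseteq\Omega_0$. The resulting squared distances lie in the compact intervals $[0,\rho(x,y)^2]$. By Tychonoff's theorem, they converge pointwise along a subnet as $\Omega$ increases. The limit is a kernel of negative type, so it is the squared distance of a nonexpansive map from all multisets into a Hilbert space.

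Both assertions pass to the limit, since they are closed conditions on the finitely many pairs in $\Omega_0$. Orthogonal projection onto the span of the image of $\Omega_0$ makes the width finite. For $p=2$, we may instead reduce the image of $\Omega_0$ to $O(\log N)$ dimensions by the Johnson–Lindenstrauss lemma, rescale, and extend by the first assertion of Theorem 5.1. The proof of that assertion is independent of this appendix.

**General distributions.** Assume $\mathbb E\rho(H,H')^2>0$, since otherwise a constant map suffices. Choose $\xi>0$ such that $\xi^2\le\mathbb E\rho(H,H')^2$ and $\mathbb P[0<\rho(H,H')<\xi]\le\delta/4$. Let $D'\ge1$ bound both distortions in the finite case with parameter $\delta/4$.

Choose a finitely valued function $\hat H$ of $H$ such that $\rho(H,\hat H)$ is at most $\xi/(8D')$, both in $L^2$ norm and with probability at least $1-\delta/4$. Use the pooling constructed for the law of $\hat H$. By the triangle inequality, each distortion at most doubles. The total failure probability is at most $\delta$. ∎

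## C Proof of Theorem 4.4

**The case $p=2$.** We follow the construction of [5] and count its points. Take the largest even $N$ with $80N^{20}\le n$, and a 3-regular expander $\mathcal G$ on $\{1,\dots,N\}$. Place vertex $v$ at $z_v=(v,v^2,v^3)$ and draw the edges as segments. Each segment has length between $1$ and $2N^3$.

Any four vertices are affinely independent and have integer coordinates. The determinant formula for the distance between skew lines therefore shows that disjoint edges are at distance at least $1/(4N^6)$. If two edges share a vertex, the cross-product formula shows that a point at least a third of the way along one is at distance at least $1/(6N^3)$ from the other.

Put $\eta=1/(6N^{13})$. Divide each edge, of length $\ell$, into $k=\lceil\ell^2/\eta\rceil\le2\ell^2/\eta$ equal pieces. Let $S$ be the set of all vertices and subdivision points, so that $|S|<80N^{20}$. Add copies of $z_1$ to obtain a multiset with $n-1$ points. Let $H_v$ consist of this multiset and one extra copy of $z_v$.

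If $uv$ is an edge, shifting points by one step along it gives
$$\rho_2(H_u,H_v)^2\le\ell^2/k\le\eta.\tag{10}$$

For a lower bound, fix $v$ and set $\phi(z_u)=\eta\operatorname{dist}_{\mathcal G}(u,v)/6$. Extend $\phi$ so that it is constant on each outer third of an edge and linear on the middle third. We claim that $|\phi(x)-\phi(y)|\le|x-y|^2$ on $S$.

If $x,y$ are $j\ge1$ steps apart on one edge, then
$$|\phi(x)-\phi(y)|\le\frac{\eta j}{2k}\le\frac{j\ell^2}{k^2}\le|x-y|^2 .$$
If they lie in outer thirds at a common vertex, their values agree. In every other case, $|x-y|^2\ge1/(36N^{12})=\eta N/6$, which exceeds the range of $\phi$. This proves the claim. Summing it along any matching gives
$$\rho_2(H_u,H_v)^2\ge\phi(z_u)-\phi(z_v)=\frac\eta6\operatorname{dist}_{\mathcal G}(u,v).\tag{11}$$

Let $u,v$ be independent uniform vertices. For large $N$, (11) is at least $c\eta\log n$ with probability at least $0.99$. For every nonexpansive $f$, the spectral gap of $\mathcal G$ and (10) give $\mathbb E|f(H_u)-f(H_v)|^2\le C\eta$. This proves the bound on average distortion, and Markov's inequality proves the probability statement.

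**The case $p\ne2$.** For $x\in[0,1]^n$, let $H(x)$ have first column $(3i+x_i)_{i\le n}$ and all other entries zero. Then $\rho_p(H(x),H(x'))=\|x-x'\|_p$.

For $p>2$, let $J$ be the derivative of $f\circ H$ at an interior point of differentiability, which exists by Rademacher's theorem. It satisfies $\|v\|_p/D\le|Jv|\le\|v\|_p$. For a uniform sign vector $\sigma$,
$$n/D^2\le\sum_i|Je_i|^2=\mathbb E|J\sigma|^2\le n^{2/p}.$$

For $p<2$, take $x$ uniform on $\{0,1\}^n$. The Poincaré inequality on the cube gives $\mathbb E|f(H)-f(H')|^2\le n/2$. Jensen's inequality gives $\mathbb E\rho_p(H,H')^2\ge(n/2)^{2/p}$. ∎

## D Proof of Theorem 5.1 and Corollary 5.2

The feasible set of the forward pass is compact and convex. If $Q$ minimizes $J_H$, first-order optimality gives, for every feasible $Q'$,
$$J_H(Q')\ge J_H(Q)+\|\bar H'-\bar H\|_F^2+|\bar y'-\bar y|^2.\tag{12}$$
In particular, the output $\bar y$ is unique. Replacing $H$ by $\Pi H$ and each $Q_k$ by $\Pi Q_k$ preserves the objective, so $f$ is permutation invariant.

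Now let $Q'$ minimize $J_{H'}$. Add (12) to its counterpart for $H'$. The objective differences sum to $4\langle\bar H'-\bar H,H'-H\rangle$, so
$$|\bar y'-\bar y|^2\le2\langle\bar H'-\bar H,H'-H\rangle-\|\bar H'-\bar H\|_F^2\le\|H'-H\|_F^2 .$$
Together with invariance, this shows that $f$ is nonexpansive.

By Birkhoff's theorem, every feasible point comes from a random pair $(k,\Pi)$ with $\bar H=\mathbb E\,\Pi H_k$ and $\bar y=\mathbb E\,y_k$. Expanding the squares gives
$$J_H=\operatorname{Var}(\Pi H_k)-\operatorname{Var}(y_k)+2\|\bar H-H\|_F^2+2\|H\|_F^2 .$$
Each variance is half the mean squared distance between two independent copies. The training constraints therefore imply $J_H\ge2\|H\|_F^2$. When $H=H_k$, equality is attained at $\lambda_k=1$ and $Q_k=I$. Hence $f(H_k)=y_k$.

The values of any nonexpansive pooling on the dataset span at most $N$ dimensions and satisfy the training constraints. The trained pooling is therefore optimal, and Theorem 4.3 bounds its average distortion.

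For the corollary, let $e_\ell$ be the Frobenius distance between the two embedding matrices after layer $\ell$. Normalized adjacency matrices have operator norm at most $1$, so
$$e_\ell\le\|W^{(\ell)}\|\Big(e_{\ell-1}+\|\hat A-\hat A'\|\,\|X\|_F\prod_{j<\ell}\|W^{(j)}\|\Big).$$
Iterate this inequality and apply the nonexpansiveness of MV-Pool. ∎
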